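# Accelerated gradient methods with absolute noise: the exact error level of every objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex and strongly convex minimization over a closed convex set, possibly unbounded, when the gradient carries an adversarial error of norm at most $\delta$. Known accelerated bounds contain a noise term such as $\delta R$ or $\delta^2/\mu$, which describes the worst function of a class. We replace it by $\omega(\delta/(1-\eta))$, where $\omega(s)$ is the largest loss caused by adding to the given objective a linear function of slope at most $s$, and $\eta$ is an arbitrarily small tolerance. The method needs no function values and knows neither $\delta$, nor $\omega$, nor the distance to the solution. For every objective, this error level is optimal among methods that converge with exact gradients. The number of iterations is also optimal, including its dependence on $\eta$, up to a constant factor and an additive term depending only on $\eta$.

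## 1. Introduction

Let $Q\subseteq\mathbb R^n$ be closed and convex. The problem of interest is
$$\min_{x\in Q} f(x),$$
where, for some $0\le\mu\le L$ and all $x,y\in Q$, in the Euclidean norm,
$$\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2. \tag{1}$$
We suppose that a minimizer $x^*$ exists, write $f^*=f(x^*)$, and start from $x_{start}\in Q$ with $\|x_{start}-x^*\|\le R$, $R>0$. The objective is available only through an oracle with absolute noise:
$$\|\tilde\nabla f(x)-\nabla f(x)\|\le\delta,\qquad x\in Q. \tag{2}$$

Vasin, Gasnikov, Dvurechensky and Spokoiny [24] analysed in this setting the Similar Triangles Method (STM), which uses $L$ and $\mu$ but not $\delta$ or $R$. Let $\tilde R_N$ be the largest distance from the first $N$ iterates to $x^*$. For $\mu=0$, their main theorem gives
$$f(x_N)-f^*\le \frac{8LR^2}{N^2}+3\tilde R_N\delta+\frac{N\delta^2}{2L}. \tag{3}$$
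For $\mu>0$ it gives, with an absolute constant $c>0$,
$$f(x_N)-f^*=O\left(LR^2e^{-cN\sqrt{\mu/L}}+\min\left\{\tilde R_N\delta+\frac{\delta^2}{\sqrt{L\mu}},\ \sqrt{\frac L\mu}\,\frac{\delta^2}{\mu}\right\}\right). \tag{4}$$

For bounded $Q$, a noise term $O(\delta\operatorname{diam}Q)$ was known earlier [5, 6]; see also [7]. For $Q=\mathbb R^n$ and $\mu=0$, Liu and Tajbakhsh [15] replaced the dependence on $\tilde R_N$ by an explicit accumulated error. For $\mu>0$, the extra factor $\sqrt{L/\mu}$ in (4) has been removed. An accelerated rate is compatible with distance $O(\delta/\mu)$ to the solution [12] and with residual $O(\delta^2/\mu)$ [10, 25]. In [16, Lemma F.4] the noise term is $3\delta^2/\mu$.

The order $\delta^2/\mu$ is optimal for the worst strongly convex function, but it can be far from the truth for a given one. Take a function of one variable with $f'(x)=Lx$ for $|x|\le2\delta/L$ and $f''=\mu$ elsewhere. Wherever $f(x)-f^*>\delta^2/(2L)$, the noise cannot even change the sign of $f'(x)$. The term $\delta^2/\mu$ exceeds this level by a factor of order $L/\mu$.

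We therefore measure the effect of noise on the objective itself. Put $f_e=f-\langle e,\cdot\rangle$ and
$$\omega(s)=\sup\left\{f(x)-f^*:\ x\in\operatorname*{Argmin}_{Q}f_e,\ \|e\|\le s\right\}\in[0,\infty]. \tag{5}$$
A constant error $-e$ turns the oracle into the exact gradient of $f_e$, so one cannot hope for a residual below $\omega(\delta)$. Guarantees of a related kind are known for non-accelerated gradient and subgradient methods [4, 18, 23]. We know of no accelerated method that has been shown to reach this level.

In this paper we construct one. It uses $L$, $\mu$ and a tolerance $\eta\in(0,\frac12]$. Its output after $N$ oracle calls satisfies
$$f(\hat x_N)-f^*\le\omega\left(\max\left\{\frac{\delta}{1-\eta},\ \varepsilon_N\right\}\right),\qquad \varepsilon_N=O\left(\frac{LR}{\eta^2N^2}\right), \tag{6}$$
once $N\gtrsim\eta^{-1}\ln(2/\eta)$. If also $N\gtrsim\sqrt{L/(\eta\mu)}$, one may take $\varepsilon_N=2\mu Re^{-cN\sqrt{\mu/L}}$ (Theorem 3.6 and Corollary 3.7).

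The noise term in (6) does not depend on $N$ or on the trajectory. It is at most $\delta^2/(2(1-\eta)^2\mu)$, and in the example above it equals $\delta^2/(2(1-\eta)^2L)$. At a minimum whose sharpness exceeds $\delta/(1-\eta)$ it is zero, so the method returns an exact solution.

We also prove two lower bounds.

- For every objective and every $s<\delta$, no gradient method that converges in the absence of noise can guarantee a limiting residual below $\omega(s)$ (Proposition 4.1).
- Apart from an additive term depending only on $\eta$, the number of calls needed to reach the level $\omega(\delta/(1-\eta))$ is
$$\Theta\left(\min\left\{\frac1\eta\sqrt{\frac{LR}{\delta}},\ \sqrt{\frac L\mu}\left(\frac1{\sqrt\eta}+\ln\Big(1+\frac{\mu R}{\delta}\Big)\right)\right\}\right).$$
This holds for deterministic methods in high dimension, even if they know all parameters and receive exact function values (Theorem 4.2 and Corollary 4.3).

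Finally, Section 5 dispenses with the knowledge of $\mu$ and treats composite objectives.

## 2. Ideas behind the results

### 2.1 Upper bound

Above the level $f^*+\omega(s)$, the slope of the objective exceeds $s$. Hence the objective grows at least as $s\cdot d$, where $d$ is the distance to the corresponding sublevel set. This is the known connection between slopes and error bounds [3]. Sharp growth is usually exploited by restarts [1, 19, 21, 22].

Suppose that a run of a method, started at distance $d$ from the sublevel set, ends at most $c\,\delta d$ above that level. The distance is then multiplied by $c\delta/s$, so restarts reach $\omega(s)$ only for $s>c\delta$. We thus need $c=1$. We obtain it by letting the weight of the distance term in the STM potential decrease to zero during the run. The weight released at each step absorbs the gradient error of that step.

The proper length of a run depends on $d$ and $s$ only through $t=d/s$. One decreasing schedule of values $t$ therefore serves all admissible $s$ at once, which is why $\delta$ and $\omega$ need not be known. Schedules with growing regularization appear, for gradient norm minimization, in [2, 14].

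### 2.2 Lower bound

Resisting oracles for smoothed maxima of linear functions are classical [8, 11, 20]. We add to such a maximum a round cone of slope slightly above $s$, which makes $\omega(s)$ very small. The gradient of the cone points away from the solution, and noise of size $\delta<s$ cannot hide it completely. We arrange the linear pieces so that the cone is active only where the undiscovered part of its gradient has norm at most $\delta$.

## 3. Absolute noise in the gradient

### 3.1 Auxiliary facts

Let $P_Q$ be the projection onto $Q$ and $N_Q(x)$ the normal cone. Put
$$\partial_Qf(x)=\nabla f(x)+N_Q(x),\qquad X_v=\{x\in Q: f(x)\le f^*+v\}.$$
For $g\in\partial_Qf(x)$ and $y\in Q$, (1) gives
$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2. \tag{7}$$
A point $x$ minimizes $f_e$ on $Q$ if and only if $e\in\partial_Qf(x)$.

**Claim 3.1.** *If $\mu>0$, then $\omega(s)\le s^2/(2\mu)$. If $f(x)-f^*\ge\lambda\operatorname{dist}(x,X_0)^p$ on $Q$ with $\lambda>0$, then $\omega(s)\le(s^p/\lambda)^{1/(p-1)}$ for $p>1$, and $\omega(s)=0$ for $p=1$ and $s<\lambda$.*

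*Proof.* Let $g\in\partial_Qf(x)$, $\|g\|\le s$ and $d=\operatorname{dist}(x,X_0)$. By (7), $f(x)-f^*\le sd-\frac\mu2d^2$. Maximizing over $d$ gives the first statement. The others follow from $\lambda d^p\le f(x)-f^*\le sd$. ∎

**Claim 3.2.** *Let $s>0$, $x\in Q\setminus X_v$ and $v\ge\min\{\omega(s),\,s\|x-x^*\|\}$. Then $\|g\|>s$ for all $g\in\partial_Qf(x)$, and*
$$f(x)-f^*-v\ge sd+\tfrac\mu2d^2,\qquad d=\operatorname{dist}(x,X_v). \tag{8}$$

*Proof.* First let $v\ge\omega(s)$. By (5), at every point outside $X_v$ all elements of $\partial_Qf$ have norm greater than $s$. For $h>0$ put
$$u_h=\operatorname*{argmin}_{u\in Q}\Big\{f(u)+\frac{\|u-x\|^2}{2h}\Big\},\qquad g_h=\frac{x-u_h}{h}\in\partial_Qf(u_h).$$
The point $u_h$ depends continuously on $h$ and tends to $x$ as $h\to0$. Comparison with $u=x^*$ gives $\|x-u_h\|\le\|x-x^*\|$. So for large $h$ we have $\|g_h\|\le s$, and hence $u_h\in X_v$.

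Take the smallest $h>0$ with $u_h\in X_v$. By continuity, $f(u_h)=f^*+v$ and $\|g_h\|\ge s$. The vector $g_h$ is a positive multiple of $x-u_h$, and $\|x-u_h\|\ge d$. Thus (7) at $u_h$ yields (8).

Now let $v\ge s\|x-x^*\|$, so that $v>0$. By (7), $\|g\|\,\|x-x^*\|\ge f(x)-f^*>v$, whence $\|g\|>s$. Choose $u$ on the segment $[x^*,x]$ with $f(u)=f^*+v$. By convexity, the derivative of $f$ at $u$ in the unit direction towards $x$ is at least $v/\|u-x^*\|\ge s$. Then (1) and $\|x-u\|\ge d$ give (8). ∎

### 3.2 Similar Triangles Method with a vanishing distance weight

The following method has the geometry of STM [9, 24] and different coefficients.

> **Algorithm 1.** $\mathrm{STM}(x,h)$, where $x\in Q$, $h>0$.
>
> Set $m=\lceil\pi\sqrt{Lh}\,\rceil$, $A_k=\sin^2\frac{\pi k}{2m}$, $\alpha_k=A_k-A_{k-1}$, $x_0=z_0=x$. For $k=1,\dots,m$:
> $$y_k=\frac{A_{k-1}x_{k-1}+\alpha_kz_{k-1}}{A_k},\qquad z_k=P_Q\Big(z_{k-1}-\frac{h\alpha_k}{1-A_{k-1}}\tilde\nabla f(y_k)\Big),$$
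> $$x_k=\frac{A_{k-1}x_{k-1}+\alpha_kz_k}{A_k}.$$
> **Output:** $x_m$.

**Lemma 3.3.** *For every $u\in Q$, the point $x_+=\mathrm{STM}(x,h)$ satisfies*
$$f(x_+)\le f(u)+\frac{\|u-x\|^2}{2h}+\frac{h\delta^2}{2}. \tag{9}$$

*Proof.* The number $\alpha_k$ is the integral of $2\sin\theta\cos\theta$ over $[\frac{\pi(k-1)}{2m},\frac{\pi k}{2m}]$. Hence $\alpha_k\le\frac\pi m\sqrt{A_k(1-A_{k-1})}$, and
$$\frac{L\alpha_k^2}{A_k}\le\frac{1-A_{k-1}}{h}. \tag{10}$$
Put $r_k=\|z_k-u\|$. We have $x_k-y_k=\frac{\alpha_k}{A_k}(z_k-z_{k-1})$. Smoothness at $y_k$, followed by convexity at $y_k$ applied to $x_{k-1}$ and to $u$, gives
$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+\alpha_kf(u)+\alpha_k\langle\nabla f(y_k),z_k-u\rangle+\frac{L\alpha_k^2}{2A_k}\|z_k-z_{k-1}\|^2.$$
The optimality condition of the projection gives
$$\alpha_k\langle\tilde\nabla f(y_k),z_k-u\rangle\le\frac{1-A_{k-1}}{2h}\big(r_{k-1}^2-r_k^2-\|z_k-z_{k-1}\|^2\big).$$
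By (2),
$$\alpha_k\langle\nabla f(y_k)-\tilde\nabla f(y_k),z_k-u\rangle\le\alpha_k\Big(\frac{r_k^2}{2h}+\frac{h\delta^2}{2}\Big).$$
Add the three inequalities and use (10). For $E_k=A_k(f(x_k)-f(u))+\frac{1-A_k}{2h}r_k^2$ we obtain $E_k\le E_{k-1}+\alpha_kh\delta^2/2$. Summation proves (9), since $A_0=0$ and $A_m=1$. ∎

### 3.3 Convergence rates

Fix $\eta\in(0,\frac12]$. Below, $1/\mu=\infty$ if $\mu=0$. Put
$$K=\frac1\eta\ln\frac2\eta,\qquad \Phi(t)=\min\left\{\frac{\sqrt{Lt}}{\eta},\ \sqrt{\frac L\mu}\Big(\frac1{\sqrt\eta}+\ln(1+\mu t)\Big)\right\}.$$
The function $\Phi$ is a continuous increasing bijection of $(0,\infty)$ onto itself.

> **Algorithm 2.** $\mathrm{Cycle}(x,t)$, where $x\in Q$, $t>0$.
>
> Set $x^0=x$, $t_0=t$, $j=0$. While $t_j>\eta^2/(16L)$, compute
> $$h_j=\min\Big\{t_j,\frac2\mu\Big\},\qquad x^{j+1}=\mathrm{STM}(x^j,h_j),\qquad t_{j+1}=t_j\Big(1-\max\Big\{\frac\eta2,\frac{\mu h_j}{8}\Big\}\Big),$$
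> and increase $j$ by one.
>
> **Output:** $P_Q\big(x^j-\frac{\eta}{8L}\tilde\nabla f(x^j)\big)$.

Note that $\frac34t_j\le t_{j+1}\le(1-\frac\eta2)t_j$.

**Proposition 3.4.** *Let $s>0$ and $\delta\le(1-\eta)s$. Let $\tilde R$ bound the distance from $x^*$ to all points produced by $\mathrm{Cycle}(x,t)$, including its output, and let $v\ge\min\{\omega(s),s\tilde R\}$. If $\operatorname{dist}(x,X_v)\le st$, then the output belongs to $X_v$.*

*Proof.* Claim 3.2 applies to each of these points that lies outside $X_v$. We first show by induction that $\operatorname{dist}(x^j,X_v)\le st_j$.

Suppose that this holds for $j$ and that $\operatorname{dist}(x^{j+1},X_v)=s\tau>0$. Apply (9) with $u$ the projection of $x^j$ onto $X_v$, and (8) at $x^{j+1}$. After division by $s^2$,
$$\tau+\frac\mu2\tau^2\le B:=\frac{t_j^2}{2h_j}+\frac{(1-\eta)^2h_j}{2}.$$
It suffices to check that $B\le t_{j+1}+\frac\mu2t_{j+1}^2$. If $h_j=t_j$, then
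$$t_{j+1}+\frac\mu2t_{j+1}^2\ge\Big(1-\frac\eta2\Big)t_j-\frac{\mu t_j^2}{8}+\frac{9\mu t_j^2}{32}\ge\Big(1-\frac\eta2\Big)t_j\ge B.$$
If $h_j=2/\mu<t_j$, then $t_{j+1}=\frac34t_j$ and
$$t_{j+1}+\frac\mu2t_{j+1}^2=\frac{3t_j}{4}+\frac{9\mu t_j^2}{32}\ge\frac{t_j}2+\frac{\mu t_j^2}{4}\ge B.$$
This completes the induction.

So the loop ends at a point $y$ with $\|y-u\|\le s\eta^2/(16L)$ for some $u\in X_v$. Let $y_+$ be the output, $h=\eta/(8L)$ and $p=(y-y_+)/h$. Then
$$g:=p-\tilde\nabla f(y)+\nabla f(y_+)\in\partial_Qf(y_+),\qquad\|g-p\|\le\delta+\frac\eta8\|p\|.$$
Suppose that $y_+\notin X_v$. By Claim 3.2, $\|g\|>s$, so $\delta\le(1-\eta)\|g\|$. The last display then gives $\|p\|\le3\|g\|$, and in turn $\|g-p\|\le(1-\frac\eta2)\|g\|$. Hence $\langle g,p\rangle\ge\frac\eta2\|g\|^2$. By (7),
$$0<f(y_+)-f(u)\le\langle g,y-u\rangle-h\langle g,p\rangle\le\frac{\eta^2}{16L}\|g\|\,(s-\|g\|)<0,$$
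a contradiction. ∎

**Proposition 3.5.** *$\mathrm{Cycle}(x,t)$ makes at most $C_0(\Phi(t)+K)$ oracle calls, where $C_0$ is an absolute constant.*

*Proof.* A run with $h_j<1/L$ makes at most four calls and has $\eta^2/(16L)<t_j<1/L$. There are at most $1+\frac2\eta\ln\frac{16}{\eta^2}\le1+8K$ such runs. Every other run makes at most $(\pi+1)\sqrt{Lh_j}$ calls. It remains to show that $\sum_j\sqrt{Lh_j}=O(\Phi(t))$.

Since $\sqrt{t_{j+1}}\le(1-\frac\eta4)\sqrt{t_j}$, we have $\sum_j\sqrt{h_j}\le4\sqrt t/\eta$. This gives the first term in $\Phi$. For the second term let $\mu>0$ and split the indices into three groups.

- While $t_j>2/\mu$, we have $t_{j+1}=\frac34t_j$. There are at most $4\ln(1+\mu t)$ such indices, each with $\sqrt{h_j}=\sqrt{2/\mu}$.
- While $\eta/\mu<t_j\le2/\mu$, we have $t_{j+1}\le t_j(1-\mu t_j/8)$. Hence $\sqrt{h_j}\le\frac{16}{\mu}(t_{j+1}^{-1/2}-t_j^{-1/2})$. Since $t_{j+1}\ge3\eta/(4\mu)$, these terms sum to at most $19/\sqrt{\eta\mu}$.
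- The terms with $t_j\le\eta/\mu$ sum to at most $4\sqrt{\eta/\mu}/\eta=4/\sqrt{\eta\mu}$. ∎

The doubling trick gives a method that needs no iteration budget.

> **Algorithm 3.** For $i=0,1,2,\dots$ run $\mathrm{Cycle}\big(x_{start},\Phi^{-1}(2^iK)\big)$.
>
> **Output after $N$ oracle calls:** the result $\hat x_N$ of the last completed cycle.

Its coefficients depend only on $L$, $\mu$ and $\eta$. All queries lie in $Q$, and each is followed by one projection. From now on, $\tilde R_N$ denotes the largest distance from $x^*$ to a point computed by Algorithm 3 within $N$ calls.

**Theorem 3.6 (Main Theorem).** *Assume (1) and (2), and put $C=8C_0$. For every $s>0$ with $\delta\le(1-\eta)s$ and every*
$$N\ge C\big(\Phi(R/s)+K\big),$$
*the output of Algorithm 3 satisfies*
$$f(\hat x_N)-f^*\le\min\{\omega(s),\ s\tilde R_N\}.$$

*Proof.* By Proposition 3.5, cycles $0,\dots,i$ together make at most $4C_02^iK$ calls. Since $N\ge CK$, at least one cycle is completed, and the parameter $t$ of the last completed cycle satisfies
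$$\Phi(t)\ge N/C. \tag{11}$$
Thus $t\ge R/s$. For $v=\min\{\omega(s),s\tilde R_N\}$ we have $x^*\in X_v$, so $\operatorname{dist}(x_{start},X_v)\le R\le st$. Proposition 3.4 finishes the proof. ∎

**Corollary 3.7.** *For $N\ge2CK$,*
$$f(\hat x_N)-f^*\le\omega\left(\max\left\{\frac\delta{1-\eta},\ \frac{4C^2LR}{\eta^2N^2}\right\}\right).$$
*If $\mu>0$ and $N\ge2C\big(K+\sqrt{L/(\eta\mu)}\big)$, then, with $y=\frac N{2C}\sqrt{\mu/L}$,*
$$f(\hat x_N)-f^*\le\omega\left(\max\left\{\frac\delta{1-\eta},\ 2\mu Re^{-y}\right\}\right)\le\max\left\{\frac{\delta^2}{2(1-\eta)^2\mu},\ 2\mu R^2e^{-2y}\right\}.$$

*Proof.* Take for $s$ the argument of $\omega$. In the first case $\Phi(R/s)\le N/(2C)$. In the second case $y\ge\ln2$, so $\ln(1+\mu R/s)\le\ln(1+e^y/2)\le y$. In both cases Theorem 3.6 applies. The last inequality is Claim 3.1. ∎

**Remark 3.1.** For $\mu=0$ and unbounded $Q$, the value $\omega(s)$ may be infinite. We then still have the following counterpart of (3), valid for $N\ge CK$:
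$$f(\hat x_N)-f^*\le\max\left\{\frac{\tilde R_N\delta}{1-\eta},\ \frac{2C^2LR^2}{\eta^3N^2}\right\}.$$
Indeed, let $t\ge1/L$ be the parameter of the last completed cycle. If $R/t\le\delta/(1-\eta)$, use Proposition 3.4 with $s=\delta/(1-\eta)$.

Otherwise $\delta\le R/t$. Apply (9) with $u=x^*$ in the first run and with $u=x^j$ in the later ones. The final step, of size $h=\eta/(8L)$ and displacement $\Delta$, increases $f$ by at most $\delta\|\Delta\|-\|\Delta\|^2/(2h)\le h\delta^2/2$. Therefore
$$f(\hat x_N)-f^*\le\frac{R^2}{2t}+\frac{\delta^2}{2}\Big(\frac{2t}\eta+\frac\eta{8L}\Big)\le\frac{2R^2}{\eta t},$$
and (11) gives the claim.

## 4. Lower bounds

### 4.1 The error level

Consider a method that accesses the objective only through the gradient oracle. Call it *convergent* if, for every $e$, when it is run with the exact gradient of $f_e$, its outputs $x_N\in Q$ satisfy $\limsup_Nf_e(x_N)\le f_e(u)$ for all $u\in Q$. The projected gradient method, the STM of [24] and Algorithm 3 have this property.

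**Proposition 4.1.** *Fix any $f$ satisfying (1) and any convergent method. For all $0<s<\delta$ and $v<\omega(s)$, there is a constant gradient error of norm at most $\delta$ under which $\liminf_Nf(x_N)-f^*>v$.*

*Proof.* By (5), there are $e$ with $\|e\|\le s$ and a minimizer $u$ of $f_e$ such that $f(u)-f^*>v$. Put $\lambda=\delta/s>1$ and $\tilde\nabla f=\nabla f-\lambda e$. This is the exact gradient of $f_{\lambda e}$. We have the identity
$$(\lambda-1)\big(f(x_N)-f(u)\big)=\lambda\big(f_e(x_N)-f_e(u)\big)-\big(f_{\lambda e}(x_N)-f_{\lambda e}(u)\big).$$
On the right, the first bracket is nonnegative and the second has a nonpositive upper limit. Hence $\liminf_Nf(x_N)\ge f(u)$. ∎

### 4.2 The number of oracle calls

Here $Q=\mathbb R^n$ and $x_{start}=0$. The method may be any deterministic procedure. It may know $L,\mu,\delta,R,s$, and it receives the exact value of $f$ at every query.

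**Theorem 4.2.** *Let $s>0$, $\eta\in(0,\frac12]$, $\delta=(1-\eta)s$ and $\rho=\min\{R,\ \eta s/(2\mu)\}$. Suppose that*
$$L\rho\ge16s,\qquad N\le\frac1{160\,\eta}\sqrt{\frac{L\rho}{s}},\qquad n\ge2N+2.$$
*For every method making $N$ calls, there are an objective and an oracle satisfying (1), (2) and $\|x^*\|\le R$ for which the output $\hat x$ has $f(\hat x)-f^*>\omega(s)$.*

*Proof.* If $N=0$, take $f(x)=\frac L2\|x+w\|^2$ with $w\perp\hat x$ and $\|w\|=\rho$. From now on let $N\ge1$.

*Step 1: the objective.* Put
$$\ell=\frac L2,\quad a=(1+\eta)s,\quad b=\Big(1-\frac{3\eta}2\Big)s,\quad p=\frac{a^2}{b},\quad\beta=\frac1{2N}.$$
Then $s/4\le b\le s\le p$ and $p-b\le20\eta s$. Define $\theta\in(0,\pi/2)$ and $\gamma$ by
$$\cos\theta=1-\beta,\qquad\gamma\sin\theta+b\cos\theta=p.$$
Let $e_1,\dots,e_{N+1}$ be orthonormal vectors, to be chosen in Step 4. Set $n_{N+1}=e_{N+1}$, $q_{N+1}=p\,n_{N+1}$ and, for $k\le N$,
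$$n_k=\sin\theta\,e_k+\cos\theta\,n_{k+1},\qquad q_k=\gamma e_k+b\,n_{k+1}.$$
The vectors $n_k$ have unit length, and $\langle n_i,q_k\rangle=p\cos^{k-i}\theta$ for $i\le k$. Put $w=\rho n_1$ and $r_k=\rho\cos^{k-1}\theta$. By Bernoulli's inequality, $r_k\ge\rho/2$ for $k\le N+1$, so
$$\ell r_k\ge L\rho/4\ge4s>a. \tag{12}$$

Let $G_k$ be the convex hull of the ball $\{g:\|g\|\le a\}$ and the points $q_1,\dots,q_k$. With $G=G_{N+1}$, define
$$f(x)=\max_{g\in G}\Big\{\langle g,x+w\rangle-\frac{\|g\|^2}{2\ell}\Big\}+\frac\mu2\|x+w\|^2.$$
Its gradient is $\nabla f(x)=P_G(\ell(x+w))+\mu(x+w)$. The assumptions imply $\mu\le L/64$, so (1) holds. Moreover $x^*=-w$, $f^*=0$ and $\|x^*\|=\rho\le R$.

If $\|x+w\|>a/\ell$, then $P_G(\ell(x+w))$ is either $\ell(x+w)$ or a boundary point of $G$. So it has norm at least $a$. Its inner product with $x+w$ is nonnegative, and hence $\|\nabla f(x)\|\ge a>s$.

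On the ball $\|x+w\|\le a/\ell$ we have $f(x)=\frac{\ell+\mu}2\|x+w\|^2$. Consequently $\omega(s)\le\frac{\ell+\mu}{2}(a/\ell)^2$, and by convexity along rays from $x^*$,
$$f(x)>\omega(s)\quad\text{whenever}\quad\|x+w\|>a/\ell. \tag{13}$$

*Step 2: the linear pieces are ordered.* We claim that
$$\langle\ell w-q,\ q_j-q_{j+1}\rangle\ge0\quad\text{for } j\le N,\ q\in\operatorname{conv}\{0,q_1,\dots,q_j\}. \tag{14}$$
By (12), $\langle\ell w,q_j-q_{j+1}\rangle=\ell r_jp\beta\ge p\beta L\rho/4$. For $i<j$,
$$\langle q_i,q_j-q_{j+1}\rangle=bp\beta\cos^{j-i-1}\theta\le p\beta L\rho/4.$$
For $i=j$ we use $\sin^2\theta\ge\beta$ and $40\eta N+1\le\frac12\sqrt{L\rho/s}$:
$$\langle q_j,q_j-q_{j+1}\rangle=\gamma^2+b^2-bp\le\gamma^2\le\frac{s^2(20\eta+\beta)^2}{\beta}=s^2\beta(40\eta N+1)^2\le p\beta L\rho/4.$$
This proves (14).

*Step 3: the undiscovered part of the gradient is small.* Let $k\le N$, and let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{e_{k+1},\dots,e_{N+1}\}$. We claim that if $x\perp e_k,\dots,e_{N+1}$, then
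$$\|\Pi_k\nabla f(x)\|\le\delta,\qquad\nabla f(x)\in\operatorname{span}\{x,e_1,\dots,e_{N+1}\}. \tag{15}$$
Note that $\Pi_k(x+w)=r_{k+1}n_{k+1}$, and $\Pi_kq_i=b\cos^{k-i}\theta\ n_{k+1}$ for $i\le k$.

Put $g=P_{G_k}(\ell(x+w))$ and $Y=\ell(x+w)-g$. Then $g$ maximizes $\langle Y,\cdot\rangle$ on $G_k$. Since $\|\Pi_kg\|\le a$, (12) shows that $Y\ne0$. Therefore
$$g=\lambda\frac{aY}{\|Y\|}+q,\qquad q=\sum_{i\le k}\lambda_iq_i,$$
with nonnegative weights $\lambda,\lambda_1,\dots,\lambda_k$ summing to one, and $\langle Y,g\rangle=a\|Y\|$ if $\lambda>0$. In particular,
$$\Big(1+\frac{\lambda a}{\|Y\|}\Big)Y=\ell(x+w)-q. \tag{16}$$

For $j\ge k$ we have $x\perp q_j$. Hence (14) and (16) give $\langle Y,q_j\rangle\le\langle Y,q_k\rangle\le\langle Y,g\rangle$ for all $j>k$. So $g$ maximizes $\langle Y,\cdot\rangle$ on all of $G$, which means that $g=P_G(\ell(x+w))$.

By (12) and (16), $\Pi_kY=\xi n_{k+1}$ with $\xi>0$. If $\lambda>0$, then $a\|Y\|\ge\langle Y,q_{k+1}\rangle=p\xi$, and thus
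$$\Big\|\Pi_k\frac{aY}{\|Y\|}\Big\|\le\frac{a^2}{p}=b.$$
It follows that $\|\Pi_kg\|\le b$ and $\|\Pi_k\nabla f(x)\|\le b+\mu\rho\le\delta$. The second part of (15) follows from (16).

*Step 4: the oracle.* We may assume that the queries $x_1,\dots,x_N$ are distinct. After the query $x_k$, choose $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. Put $V_k=\operatorname{span}\{x_1,\dots,x_k,e_1,\dots,e_k\}$. Complete the frame provisionally by any orthonormal $e_{k+1},\dots,e_{N+1}\in V_k^\perp$, and return
$$f(x_k)\quad\text{and}\quad\tilde\nabla f(x_k)=\nabla f(x_k)-\Pi_k\nabla f(x_k).$$
By (15), this answer satisfies (2), and $\tilde\nabla f(x_k)\in V_k$. Any two completions differ by an orthogonal map that fixes $V_k$ pointwise. Hence the answer does not depend on the completion, and it agrees with the choices made later.

Finally, choose $e_{N+1}$ orthogonal to $V_N$ and to $\hat x$. At all points that were not queried, put $\tilde\nabla f=\nabla f$. Then $\|\hat x+w\|\ge r_{N+1}>a/\ell$, and (13) completes the proof. ∎

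**Corollary 4.3.** *In the notation of Theorem 4.2, let $L\rho/s\ge\max\{16,\ln^2(2/\eta)\}$. The least number of calls with which a deterministic method can guarantee $f(\hat x)-f^*\le\omega(s)$ in all dimensions is $\Theta(\Phi(R/s))$, with absolute constants.*

*Proof.* We have $K\le\eta^{-1}\sqrt{L\rho/s}\le\Phi(R/s)$, so Theorem 3.6 gives the upper bound. If $\rho=R$, Theorem 4.2 gives the lower bound. Otherwise it gives $N=\Omega\big(\sqrt{L/(\eta\mu)}\big)$, and only the logarithmic term remains.

For that term we use the lower bound for exact oracles [8]. In sufficiently high dimension, every deterministic method with $N$ calls has $\|\hat x-x^*\|\ge\frac12(1-\sqrt{\mu/L})^NR$ on some $f$ satisfying (1) with $\|x^*\|\le R$.

By Claim 3.1, the required accuracy implies $\|\hat x-x^*\|\le s/\mu$. Since $\mu\le L/64$, we get $N\ge\frac12\sqrt{L/\mu}\,\ln\frac{\mu R}{2s}$. The two lower bounds together give $N=\Omega(\Phi(R/s))$. ∎

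## 5. Extensions

### 5.1 Unknown strong convexity or growth

By Proposition 3.4, a cycle of any length that starts in $X_v$, with $v\ge\omega(s)$, also ends there. Cycles of different lengths can therefore be chained without comparing function values. We use a universal schedule in the spirit of [17]; the halving argument below is familiar from universal trees [13]. Let $2^{\nu(k)}$ be the largest power of two dividing $k$.

> **Algorithm 4.** Set $x=x_{start}$. For $k=1,2,\dots$ replace $x$ by $\mathrm{Cycle}\big(x,(2^{\nu(k)}\eta K)^2/L\big)$, run with $\mu=0$.
>
> **Output after $N$ oracle calls:** the result $\hat x_N$ of the last completed cycle.

This method uses only $L$ and $\eta$.

**Theorem 5.1.** *Let $v_0\ge v_1\ge\dots\ge v_m$, where $m\ge1$ and $v_0\ge f(x_{start})-f^*$. For $1\le i\le m$, let $s_i>0$ satisfy $\delta\le(1-\eta)s_i$ and $\omega(s_i)\le v_i$. Put*
$$M=\sum_{i=1}^m\left(K+\frac{\sqrt{L(v_{i-1}-v_i)}}{\eta s_i}\right).$$
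*Then Algorithm 4 satisfies $f(\hat x_N)-f^*\le v_m$ for all $N\ge CM\log_2(2M/K)$.*

*Proof.* Write the $i$-th term of $M$ as $b_iK$, so that $b_i\ge1$. By Proposition 3.4, every cycle maps each of $X_{v_0},\dots,X_{v_m}$ into itself. By (8), every point of $X_{v_{i-1}}$ lies within distance $(v_{i-1}-v_i)/s_i$ of $X_{v_i}$. So a cycle with $2^{\nu(k)}\ge b_i$ maps $X_{v_{i-1}}$ into $X_{v_i}$.

Let $U_l$ be the sequence of values $2^{\nu(k)}$ for $k<2^{l+1}$. Then $U_0=(1)$ and $U_l=(U_{l-1},2^l,U_{l-1})$. We claim that any sequence of numbers $b_i\ge1$ with sum at most $2^l$ is dominated term by term by a subsequence of $U_l$.

This is clear for $l=0$. For $l>0$, if the sum is at most $2^{l-1}$, use $U_{l-1}$. Otherwise, match the central entry $2^l$ with the first $b_i$ at which the partial sum exceeds $2^{l-1}$. The terms on either side of it sum to at most $2^{l-1}$, so induction applies.

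Take $l=\lceil\log_2(M/K)\rceil$. After the cycles of $U_l$, all outputs lie in $X_{v_m}$. The entries of $U_l$ sum to $(l+1)2^l$. By Proposition 3.5, these cycles make at most $2C_0K(l+1)2^l\le CM\log_2(2M/K)$ calls. ∎

For example, let $f$ be strongly convex with an unknown $\mu>0$, and let $\varepsilon>0$ satisfy $\varepsilon\ge\delta^2/(2(1-\eta)^2\mu)$. Take $v_i=2^{m-i}\varepsilon$, with the least $m\ge1$ for which $v_0\ge f(x_{start})-f^*$, and $s_i=\sqrt{2\mu v_i}$. Then $M\le m\big(K+\eta^{-1}\sqrt{L/\mu}\big)$.

Under the growth condition of Claim 3.1 with $p>2$, take instead $s_i=\lambda^{1/p}v_i^{1-1/p}$. This gives
$$M=mK+O_p\big(\eta^{-1}\sqrt L\,\lambda^{-1/p}\varepsilon^{1/p-1/2}\big)$$
whenever $\delta\le(1-\eta)\lambda^{1/p}\varepsilon^{1-1/p}$. For fixed $\eta$, these are the optimal noiseless rates [19] up to logarithmic factors.

### 5.2 Nonsmooth objective

Let $F=f+r$, where $r$ is proper, closed and convex, (1) and (2) hold on $\operatorname{dom}r$, and $x_{start}\in\operatorname{dom}r$. Define $\omega$ and $X_v$ through $F$. Replace each projection by the proximal map of $r$ with the same step size. Then Theorems 3.6 and 5.1 hold for $F$, with three changes in the proofs.

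- The set $\partial_Qf$ becomes $\nabla f+\partial r$.
- In Lemma 3.3 we add the inequality $A_kr(x_k)\le A_{k-1}r(x_{k-1})+\alpha_kr(z_k)$. The left side of the projection inequality gains the term $\alpha_k(r(z_k)-r(u))$.
- Claim 3.2 needs continuity of $F$ along segments in its domain, and continuity of $h\mapsto F(u_h)$ for $h>0$. Both hold for closed convex functions.

## 6. Conclusions and observations

**Remark 6.1.** Run cycles from $x_{start}$ with $\eta\to0$ and $t\to\infty$. By Proposition 3.4, the limiting residual is at most $\lim_{s\downarrow\delta}\omega(s)$. By Proposition 4.1, no convergent method can guarantee less than $\lim_{s\uparrow\delta}\omega(s)$. So, for every objective, the best limiting residual is exactly $\omega(\delta)$, except possibly at the countably many jumps of $\omega$.

**Remark 6.2.** One might expect a bound of the form $\omega(\delta+O(LR/N^2))$. It would give the level $\omega(\delta/(1-\eta))$ after $O(\sqrt{LR/(\eta\delta)})$ calls. For $\mu=0$, Theorem 4.2 excludes this for deterministic methods, since the correct dependence on the tolerance is $1/\eta$.

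**Remark 6.3.** Our numerical constants in the terms that decay with $N$ are larger than those in (3) and (4). Proposition 4.1 does not cover methods that use function values, or that know $\delta$ and stop early. Theorem 4.2 covers both, but is proved only for deterministic methods. We do not know whether the logarithms in $K$ and in Theorem 5.1 can be removed.
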